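# Control refinement for discrete-time descriptor systems with disturbances and partial measurements: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed on a simplified model of a descriptor system has to be carried over to the original model. We characterise when this is possible for every abstract controller, either exactly or within a bounded output tolerance. The systems are linear, time-invariant and discrete-time, with no bounds on inputs or disturbances. They may be rectangular and partially measured, and the controllers may be nonlinear. Two conditions are together necessary and sufficient. First, some controller keeps the concrete output within tolerance of the uncontrolled abstract behaviour. Second, every finite linear combination of outputs that control can assign in the abstract system can also be assigned in the concrete one. The second condition reduces to finitely many rank tests, and when both hold, one interface refines all controllers. For exact refinement with a subspace of abstract initial states, solvability is decidable in polynomial time from rational data, and the interface can be taken linear and finite-dimensional. When the controller determines the whole trajectory, the simulation condition of Chen, Haesaert, Abate and Weiland, restricted to consistent states, is necessary and sufficient for exact refinement without their rank assumption.

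## 1. Introduction

Models of physical processes often combine difference equations with algebraic constraints. When such a descriptor system is large, one would like to design its controller on a smaller, abstract model and then refine it. For ordinary systems this is done with simulation relations and interfaces (Tabuada, 2009; Girard and Pappas, 2009).

Chen et al. (2017) brought this method to linear descriptor systems. Their main theorem assumes that $[E\ \ {-B}]$ has full row rank in both models, and that a simulation relation from the abstract to the concrete system covers the concrete initial states. It concludes that every well-posed abstract controller has an exact refinement. Approximate versions are given by Chen (2017) and Haesaert et al. (2021). These are sufficient conditions. Moreover, a well-posed controller in the sense of Chen et al. selects the entire trajectory from the initial state, which leaves no room for disturbances or unmeasured uncertainty.

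With disturbances, alternating simulation is a sufficient condition (Alur et al., 1998; Tabuada, 2009). Refinement under partial measurements is studied by Majumdar et al. (2020), Khaled et al. (2020) and, for stochastic systems, Stamouli et al. (2026). Converse theorems are due to Reissig et al. (2017) and Calbert et al. (2024). They prescribe a control architecture and characterise the state relations for which it works. If no architecture is prescribed, the question is of the type called alternating trace containment, which is EXPTIME-complete for finite systems (Alur et al., 1998). For linear systems, simulation relations have geometric characterisations (van der Schaft, 2004; Megawati and van der Schaft, 2018), and implementability of one given linear behaviour is characterised by Willems and Trentelman (2002).

In this work we prescribe neither a relation nor an architecture. We consider linear descriptor systems with unbounded inputs and disturbances, partial measurements and arbitrary sets of consistent initial data. Theorem 15 gives necessary and sufficient conditions for all abstract controllers to be refinable. Theorem 16 gives a polynomial-time test and a finite-dimensional linear interface for exact refinement when the abstract initial set is a subspace. Corollary 17 recovers the theorem of Chen et al., removes its rank assumption and proves its converse. With disturbances, alternating simulation is not necessary: the abstract controller may have to run on a clock shifted by an amount proportional to the state dimension.

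Section 2 introduces the systems, the controllers and the problem. Section 3 contains the results, and Section 4 concludes.

## 2. The behavioural framework

### 2.1 Discrete-time descriptor systems

The time axis is $\mathbb N=\{0,1,2,\dots\}$, and all intervals are intervals of integers.

**Definition 1.** A *descriptor system* (DS) $\Sigma$ is given by

$$
\begin{aligned}
Ex(t+1)&=Ax(t)+Bu(t), & y(t)&=Cx(t),\\
m(t)&=Hx(t), & v(t)&=Ju(t)+Kx(t+1),
\end{aligned}\tag{1}
$$

together with a non-empty set $\mathbb X_0\subseteq\mathbb X=\mathbb R^n$ and a subspace $\mathbb X_h\subseteq\mathbb X$. Here $u(t)\in\mathbb R^p$, $y(t)\in\mathbb Y=\mathbb R^k$ and $E,A\in\mathbb R^{\ell\times n}$. We write $\mathfrak B(\xi)$ for the set of trajectories $w=(u,x,y)$ of (1) with $x(0)\in\xi+\mathbb X_h$. The behaviour of $\Sigma$ is $\mathfrak B_\Sigma=\bigcup_{\xi\in\mathbb X_0}\mathfrak B(\xi)$.

The input $u$ includes any disturbances. The controller knows $\xi$, but not the hidden part $x(0)-\xi$. It reads the *measurement* $m$ and sets the *decision* $v$. We write $h=(m,v)$ for these shared variables and $\Pi_{\mathbb Y}$ for the projection $w\mapsto y$.

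No rank or regularity condition is imposed. We only assume that $\mathfrak B(\xi)\ne\emptyset$ for every $\xi\in\mathbb X_0$, since otherwise no controller could accept all initial data. Thus $\mathfrak B(\xi)$ is a coset of the subspace $\mathfrak B(0)$.

Spaces of sequences with finite-dimensional values carry the topology of pointwise convergence. An affine subspace is closed exactly when it contains every sequence that it matches on all finite intervals. In particular, $\mathfrak B(\xi)$ is closed. A *functional* is a linear form that depends on finitely many samples. The following facts are the classical linear compactness of these spaces (Lefschetz, 1942).

**Lemma 2.**

1. A decreasing sequence of non-empty closed affine subspaces has a non-empty intersection.
2. Continuous linear images of closed affine subspaces are closed. Hence so are sums of two closed affine subspaces.
3. If $\mathcal K$ is a closed affine subspace and $\mathcal L_t$ are decreasing closed subspaces, then $\bigcap_t(\mathcal K+\mathcal L_t)=\mathcal K+\bigcap_t\mathcal L_t$.
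4. If $z$ lies outside a closed subspace, some functional vanishes on that subspace but not at $z$.

*Proof.* (1) For each $r$, the restrictions to $[0,r]$ form a decreasing sequence of finite-dimensional affine spaces, which stabilises at some $Z_r\neq\emptyset$. Restriction maps $Z_{r+1}$ onto $Z_r$. A compatible choice of elements of the $Z_r$ defines a sequence in the intersection.

(2) Let $z$ be in the closure of the image. Apply (1) to the sets of points whose image agrees with $z$ on $[0,r]$.

(3) For $z$ in the left-hand side, apply (1) to $(z-\mathcal K)\cap\mathcal L_t$. The other inclusion is clear.

(4) Some finite restriction of $z$ lies outside the restriction of the subspace. Separate them in finite dimensions. ∎

### 2.2 Control of descriptor systems

A *record* is a finite initial segment of

$$\xi,\ m(0),\ v(0),\ m(1),\ v(1),\ \dots\qquad(\xi\in\mathbb X_0).$$

A trajectory in $\mathfrak B(\xi)$ that produces these values is *compatible* with the record. The record is *feasible* if such a trajectory exists.

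**Definition 3.** A *well-posed controller* $\Sigma_c$ assigns to each feasible record ending in $m(t)$ a decision $v(t)$ that keeps the record feasible. The controlled behaviour $\mathfrak B_{\Sigma\times\Sigma_c}$ consists of the trajectories $w\in\mathfrak B(\xi)$, $\xi\in\mathbb X_0$, whose records obey $\Sigma_c$. The set of well-posed controllers is $\mathfrak C(\Sigma)$.

Controllers may be nonlinear and time-varying, and may have unlimited memory. The set $\mathfrak C(\Sigma)$ is non-empty, since one can always choose the feasible decision of least norm. A feasible record that obeys $\Sigma_c$ can be prolonged indefinitely, so by Lemma 2(1) it belongs to a controlled trajectory.

**Example 1.** We speak of *full interconnection* if $\mathbb X_h=\{0\}$ and $v(t)=(u(t),x(t+1))$. A controller then selects exactly one continuation of each $x_0\in\mathbb X_0$, and every selection occurs. These are the controlled behaviours of Chen et al. (2017).

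If instead $E=I$ and $v$ consists of some components of $u$, every decision is feasible. Definition 3 then describes all causal measurement feedback laws, and the other components of $u$ are disturbances.

For a general DS, an algebraic constraint may tie a decision to unmeasured variables. The decision then restricts those variables, as in any behavioural interconnection.

### 2.3 Control refinement & problem statement

Let $\Sigma$ be the concrete DS and $\Sigma_a$ an abstract DS with the same output space. Objects belonging to $\Sigma_a$ carry the index $a$. We use $t$ for concrete time and $s$ for abstract time, and put

$$\nu=n+n_a .$$

A *tolerance* is a non-empty set $\mathcal E\subseteq\mathbb Y^{\mathbb N}$ such that $\{e(t):e\in\mathcal E\}$ is bounded for each $t$.

**Definition 4.** The controller $\Sigma_c\in\mathfrak C(\Sigma)$ *refines* $\Sigma_{c_a}\in\mathfrak C(\Sigma_a)$ *within* $\mathcal E$ if

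$$\Pi_{\mathbb Y}(\mathfrak B_{\Sigma\times\Sigma_c})\subseteq\Pi_{\mathbb Y}(\mathfrak B_{\Sigma_a\times\Sigma_{c_a}})+\mathcal E .$$

Exact refinement is the case $\mathcal E=\{0\}$. Approximate refinement corresponds to a ball in the supremum norm.

**Problem 1.** Determine when every $\Sigma_{c_a}\in\mathfrak C(\Sigma_a)$ has a refinement within $\mathcal E$, and construct one.

In this problem the refinement may depend on the abstract controller in any way. The next notion is more demanding.

**Definition 5.** An *interface* runs a single copy of an unknown abstract controller. It presents some $\xi_a\in\mathbb X_{a0}$. In *round* $s=0,1,\dots$ it presents a measurement $m_a(s)$ that keeps the abstract record feasible, and receives $v_a(s)$. Each concrete decision is feasible and is taken after finitely many rounds. Every action depends only on the concrete record and the answers received so far. The interface is *universal within* $\mathcal E$ if, for every $\Sigma_{c_a}\in\mathfrak C(\Sigma_a)$, the resulting concrete controller refines $\Sigma_{c_a}$ within $\mathcal E$.

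## 3. Exact and approximate control refinement

### 3.1 Similarity conditions between DS

We compare the two systems through the order in which their outputs become fixed. Define the closed subspaces

$$
\begin{aligned}
\mathcal P_t&=\Pi_{\mathbb Y}\{w\in\mathfrak B(0): h=0\text{ on }[0,t)\},\\
\mathcal Q_t&=\Pi_{\mathbb Y}\{w\in\mathfrak B(0): h=0\text{ on }[0,t),\ m(t)=0\}.
\end{aligned}
$$

They form a chain

$$\mathcal P_0\supseteq\mathcal Q_0\supseteq\mathcal P_1\supseteq\mathcal Q_1\supseteq\cdots\supseteq\mathcal P_\infty:=\bigcap_t\mathcal P_t. \tag{2}$$

The outputs compatible with a feasible record form a coset of $\mathcal P_t$ just before $m(t)$ is read, and a coset of $\mathcal Q_t$ just after. By Lemma 2(1), $\mathcal P_\infty$ consists of the outputs of trajectories in $\mathfrak B(0)$ with $h\equiv0$. It is the analogue of the hidden behaviour of Willems and Trentelman (2002).

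**Definition 6.** A functional $\varphi$ on $\mathbb Y^{\mathbb N}$ is *assignable* in $\Sigma$ if, for every $\lambda\in\mathbb R$, some well-posed controller makes $\varphi(y)=\lambda$ on the whole controlled behaviour.

We write $\varphi\perp\mathcal L$ if $\varphi$ vanishes on $\mathcal L$.

**Lemma 7.** Each functional $\varphi$ is of exactly one of the following types.

- **(F)** $\varphi\perp\mathcal P_0$.
- **(D)** $\varphi\perp\mathcal P_{t+1}$ and $\varphi\not\perp\mathcal Q_t$ for some $t$.
- **(M)** $\varphi\perp\mathcal Q_t$ and $\varphi\not\perp\mathcal P_t$ for some $t$.
- **(H)** $\varphi\not\perp\mathcal P_\infty$.

In type (F), $\varphi(y)$ is determined by $\xi$, whatever the controller. In type (D), $\varphi$ is assignable. In types (M) and (H), $\varphi(y)$ takes every real value under every controller. Hence the assignable functionals are exactly those of type (D).

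*Proof.* If $\varphi$ vanishes on no $\mathcal P_t$, apply Lemma 2(1) to $\{y\in\mathcal P_t:\varphi(y)=1\}$ to obtain (H). Otherwise the first member of (2) on which $\varphi$ vanishes determines the type. The claim for (F) is immediate.

In type (D), every feasible record ending in $m(t)$ has a compatible trajectory with $\varphi(y)=\lambda$. Let the controller choose the decision $v(t)$ of that trajectory. All outputs that remain compatible lie in $y+\mathcal P_{t+1}$, where $\varphi$ equals $\lambda$.

In type (M), take a controlled record just before $m(t)$. It has a compatible trajectory with $\varphi(y)=\lambda$. Append the measurement $m(t)$ of that trajectory and extend the record to a controlled trajectory. Its output lies in $y+\mathcal Q_t$, where $\varphi$ equals $\lambda$.

In type (H), note that the controlled behaviour is invariant under adding trajectories of $\mathfrak B(0)$ with $h\equiv0$. ∎

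Put $\mathcal Q_{-1}=\mathcal P_0$, and consider the statements

$$
\begin{aligned}
\alpha(s,t):&\quad \mathcal Q^a_s\subseteq\mathcal P^a_{s+1}+\mathcal Q_t &&(s\ge0,\ t\ge-1),\\
\beta(s,t):&\quad \mathcal P_t\subseteq\mathcal P^a_{s+1}+\mathcal Q_t &&(s\ge0,\ t\ge0).
\end{aligned}
$$

Informally, $\alpha(s,t)$ says that the abstract decision $v_a(s)$ can still be matched after $m(t)$ has been read. Likewise, $\beta(s,t)$ says that $m(t)$ can still be matched after $v_a(s)$ has been taken. Call round $s$ *effective* if $\mathcal Q^a_s\ne\mathcal P^a_{s+1}$.

**Proposition 8.** Every functional assignable in $\Sigma_a$ is assignable in $\Sigma$ if and only if the following hold for all $s,t\ge0$:

- **(R1)** $\alpha(s,-1)$;
- **(R2)** $\alpha(s,t)$ or $\beta(s,t)$;
- **(R3)** if round $s$ is effective, then $\mathcal P_\infty\subseteq\mathcal P^a_{s+1}$.

*Proof.* Suppose that a closed subspace $\mathcal L$ contains neither of two given subspaces. Then some $\varphi\perp\mathcal L$ vanishes on neither of them. This follows from Lemma 2(4), because a vector space is not the union of two proper subspaces.

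Now fix $s$, and consider the functionals with $\varphi\perp\mathcal P^a_{s+1}$ and $\varphi\not\perp\mathcal Q^a_s$.

- Taking $\mathcal L=\mathcal P^a_{s+1}+\mathcal P_0$, one of them has type (F) in $\Sigma$ exactly when (R1) fails at $s$.
- Taking $\mathcal L=\mathcal P^a_{s+1}+\mathcal Q_t$, one of them has type (M) at time $t$ exactly when (R2) fails at $(s,t)$.
- Taking $\mathcal L=\mathcal P^a_{s+1}$, one of them has type (H) exactly when (R3) fails at $s$.

Lemma 7 completes the proof. ∎

### 3.2 Driving variable systems

Conditions (R1)–(R3) involve infinitely many subspaces of a sequence space. To obtain a finite test, we use a driving variable representation. The subspace recursion below is standard in geometric control (Trentelman et al., 2001). It replaces the rank assumption of Chen et al. (2017).

**Lemma 9.** Let $\mathcal V$ be the set of *consistent* states, from which an infinite trajectory of (1) starts. It is a subspace, and it contains every state from which $n$ steps are possible. The trajectories of (1) are exactly the solutions of a system

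$$x(t+1)=A_dx(t)+B_dd(t),\qquad u(t)=C_ux(t)+D_ud(t),\qquad x(0)\in\mathcal V, \tag{3}$$

with a free driving variable $d$ of dimension at most $n+p$. The trajectory determines $d$.

*Proof.* The states from which $r$ steps are possible satisfy $\mathcal V_0=\mathbb X$ and $\mathcal V_{r+1}=\{x:Ax\in E\mathcal V_r+\operatorname{im}B\}$. These subspaces decrease and are stationary once two consecutive ones agree. Hence $\mathcal V_n=\mathcal V_{n+1}=\mathcal V$. The transitions $(x,u,x^+)$ with $x,x^+\in\mathcal V$ form a subspace that projects onto $\mathcal V$ in the first component. A linear right inverse of this projection and a basis of its kernel give (3). ∎

A *signal* is a fixed linear function of $(x(t),u(t),x(t+1))$. Consider a DS of state dimension at most $\nu$, initialised in a subspace. For two signals $f,g$, define the finite-dimensional space of *germs*

$$\Gamma_{f,g}(s,t)=\{(f(s),g(t)): f=0\text{ on }[0,s),\ g=0\text{ on }[0,t)\},$$

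taken over all trajectories. The germ space of a single signal $g$ at time $t$ is $\{g(t):g=0\text{ on }[0,t)\}$. A superscript $0$ indicates that only the zero initial state is allowed.

A trajectory is *at rest until* $r$ if $x=0$ on $[0,r]$ and $u=0$ on $[0,r)$. These are exactly the trajectories with zero initial state, delayed by $r$ steps.

**Lemma 10.**

1. If $s,t\ge\nu$ and $r=\min(s,t)-\nu$, then $\Gamma_{f,g}(s,t)=\Gamma^0_{f,g}(s-r,t-r)$. Every such germ is realised by a trajectory at rest until $r$. In particular, $\Gamma_{f,g}(s+1,t+1)=\Gamma_{f,g}(s,t)$, and single-signal germ spaces are constant from time $\nu$ on.
2. If $t\ge s+\nu+1$, then
$$\Gamma_{f,g}(s,t)=\{f(s):f=0\text{ on }[0,s),\ g\equiv0\}\times\Gamma^0_g(\nu).$$
Every germ with first component zero is realised by a trajectory at rest until $t-\nu$. The symmetric statement holds for $s\ge t+\nu+1$.

*Proof.* Suppose a signal vanishes on $[r,r+\nu)$ along a trajectory $w$. Apply Lemma 9 to the DS with the vanishing of this signal added as an equation. It shows that $x(r)$ has a continuation on which the signal vanishes forever. Hence $w=w'+w''$, where $w'$ follows $w$ up to the state $x(r)$ and then follows that continuation, and $w''$ is at rest until $r$.

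For (1), use this splitting with the signal $(f,g)$. Both signals vanish identically along $w'$, so $w''$ realises the same germ as $w$. Conversely, delaying a trajectory with zero initial state gives an admissible trajectory. For a single signal, take $f=0$ and $s=t$.

For (2), use the splitting with the signal $g$ and $r=t-\nu\ge s+1$. Then $w'$ has $g\equiv0$ and the same $f$ on $[0,s]$ as $w$. The trajectory $w''$ has $f=0$ on $[0,s]$ and the same $g$ as $w$. This gives one inclusion. Adding two trajectories of these forms gives the other. ∎

The *joint system* consists of the equations of $\Sigma_a$ and $\Sigma$ together with $y_a=y$. This is the construction underlying the canonical controller of van der Schaft (2003). It is a DS of state dimension $\nu$. Unless stated otherwise, its trajectories are taken in $\mathfrak B_a(0)\times\mathfrak B(0)$.

Let $\Gamma(s,t)$ be the germ space of $(h_a,h)$ in the joint system. Let $\Gamma_a(s)$ be that of $h_a$ in $\mathfrak B_a(0)$, and $\Gamma_c(t)$ that of $h$ in $\mathfrak B(0)$.

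**Lemma 11.** Let $s,t\ge0$.

1. $\alpha(s,t)$ holds if and only if, for each $(0,v_a)\in\Gamma_a(s)$, there is $v$ with $((0,v_a),(0,v))\in\Gamma(s,t)$.
2. $\alpha(s,-1)$ holds if and only if, for each $(0,v_a)\in\Gamma_a(s)$, there is $(m,v)$ with $((0,v_a),(m,v))\in\Gamma(s,0)$.
3. $\beta(s,t)$ holds if and only if, for each $(m,v)\in\Gamma_c(t)$, there is $v'$ with $(0,(m,v'))\in\Gamma(s,t)$.

*Proof.* Assume $\alpha(s,t)$, and let $w_a$ realise $(0,v_a)\in\Gamma_a(s)$. Its output is the sum of the outputs of two trajectories: some $w_a'\in\mathfrak B_a(0)$ with $h_a=0$ on $[0,s]$, and some $w\in\mathfrak B(0)$ whose shared variables vanish up to and including $m(t)$. Then $(w_a-w_a',w)$ is a joint trajectory with the required germ.

Conversely, let $w_a$ produce an element of $\mathcal Q^a_s$ as in its definition. Subtract the abstract part of a joint trajectory as in (1) with the same $v_a(s)$. The difference has its output in $\mathcal P^a_{s+1}$, and the subtracted output lies in $\mathcal Q_t$. This proves (1).

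Statement (2) follows by dropping the restriction on the shared variables of $w$. Statement (3) follows by exchanging the two systems and matching $m(t)$ in place of $v_a(s)$. ∎

**Theorem 12.** If (R1)–(R3) hold for $0\le s,t\le2\nu+1$, they hold for all $s,t\ge0$. For rational data they can be checked in polynomial time. Moreover, for any $\Sigma_a$, either all rounds $s\ge\nu$ are effective or none of them is.

*Proof.* By Lemma 11, (R2) at $(s,t)$ depends only on the triple $(\Gamma_a(s),\Gamma_c(t),\Gamma(s,t))$. By Lemma 10, this triple is unchanged when the larger index is decreased while $|s-t|>\nu+1$. It is also unchanged when both indices are decreased while $\min(s,t)>\nu$. These moves end with $\max(s,t)\le2\nu+1$. The same argument with $t=0$ treats (R1).

For (R3), let $N(s)$ be the germ space of $h_a$ in $\mathfrak B_a(0)$ with the equation $y_a=0$ added. If $w_a\in\mathfrak B_a(0)$ has $h_a=0$ on $[0,s)$, subtraction of trajectories shows that

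$$y_a\in\mathcal P^a_{s+1}\iff h_a(s)\in N(s).$$

Thus round $s$ is ineffective exactly when every $(0,v_a)\in\Gamma_a(s)$ lies in $N(s)$. Likewise,

$$\mathcal P_\infty\cap\mathcal P^a_s\subseteq\mathcal P^a_{s+1} \tag{4}$$

holds exactly when $N(s)$ contains the germ space of $h_a$ at time $s$ in the joint system with $h=0$ added. By Lemma 10(1), neither property depends on $s$ for $s\ge\nu$. This proves the last assertion.

If the rounds $s\ge\nu$ are ineffective, (R3) requires nothing of them. Otherwise (R3) at $s=\nu$ gives $\mathcal P_\infty\subseteq\mathcal P^a_{\nu+1}$. Then (4) holds at $\nu$, hence at every $s\ge\nu$, and (R3) follows by induction.

We turn to the computation. The inclusion $\mathcal P_\infty\subseteq\mathcal P^a_{s+1}$ is equivalent to $\mathcal P_\infty\subseteq\mathcal P^a_0$ together with (4) at times $0,\dots,s$. The spaces $\mathcal P_\infty\cap\mathcal P_0^a\subseteq\mathcal P_\infty$ are the output behaviours of the joint system and of $\mathfrak B(0)$, each with $h=0$ added. They are equal if and only if their germ spaces of $y$ agree at times $0,\dots,\nu$. Indeed, these germ spaces then agree at all times. So an element of the larger space can be matched sample by sample within the smaller one, which is closed.

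All conditions are now rank tests on $O(\nu^2)$ germ spaces with indices at most $2\nu+1$. By Lemma 9, the first $2\nu+2$ steps of a run of $3\nu+2$ steps extend to an infinite trajectory. Each germ space is therefore a linear image of the solution space of a linear system of polynomial size, built directly from the data. Exact Gaussian elimination performs the tests in polynomial time. ∎

### 3.3 Main result: control refinement for DS

The sets $\mathbb X_0$, $\mathbb X_{a0}$ and $\mathcal E$ do not appear in (R1)–(R3). They enter through one further condition, which involves no abstract controller:

- **(R0)** Some $\Sigma_c^0\in\mathfrak C(\Sigma)$ satisfies $\Pi_{\mathbb Y}(\mathfrak B_{\Sigma\times\Sigma^0_c})\subseteq\Pi_{\mathbb Y}(\mathfrak B_{\Sigma_a})+\mathcal E$.

We proceed in three steps: i) necessity of the conditions, ii) a schedule for the abstract rounds, and iii) an interface that follows this schedule.

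Playing two games in an interleaved order and passing moves between them is a familiar idea in game semantics (Blass, 1992). Condition (R2) is analogous to the ordering obstruction in the comparison of quantifier prefixes (Keisler and Walkoe, 1973). No result of those papers is used.

#### i) Necessity

**Proposition 13.** Suppose every abstract controller has a refinement within $\mathcal E$. Then (R0) holds, and every functional assignable in $\Sigma_a$ is assignable in $\Sigma$.

*Proof.* A refinement of any abstract controller witnesses (R0). Let $\varphi$ be assignable in $\Sigma_a$, and put $\rho=\sup_{e\in\mathcal E}|\varphi(e)|<\infty$. For each $\lambda$, refine an abstract controller that enforces $\varphi=\lambda$. The refinement enforces $|\varphi(y)-\lambda|\le\rho$. By Lemma 7, this excludes types (M) and (H) in $\Sigma$. Since $\lambda$ is arbitrary, it also excludes type (F). ∎

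#### ii) The schedule

Assume (R1)–(R3) for all $s,t$. We postpone each abstract round for as long as its decision can still be matched. The number of rounds to be completed before $m(t)$ is read is

$$\sigma(t)=\min\{q\ge0:\ \alpha(s,t)\text{ holds for all }s\ge q\}.$$

By (R1), $\sigma(-1)=0$. Since the $\mathcal Q_t$ decrease, $\sigma$ is non-decreasing. For $t\ge0$ and $s\ge t+\nu+1$, Lemma 10(2) shows that $\Gamma(s,t)$ and $\Gamma(s,0)$ are products with the same first factor. By Lemma 11, $\alpha(s,t)$ is then equivalent to $\alpha(s,-1)$. Hence

$$\sigma(t)\le t+\nu+1. \tag{5}$$

If $\sigma(t)\ge1$, then $\alpha(\sigma(t)-1,t)$ fails, so round $\sigma(t)-1$ is effective. Conditions (R2) and (R3) then give

$$\beta(\sigma(t)-1,t)\quad\text{and}\quad\mathcal P_\infty\subseteq\mathcal P^a_{\sigma(t)}. \tag{6}$$

Finally, if $\alpha(s,t)$ holds for all $t$, Lemma 2(3) gives $\mathcal Q^a_s\subseteq\mathcal P^a_{s+1}+\mathcal P_\infty$. Together with (R3), this yields

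$$\alpha(s,t)\text{ for all }t\ \Longrightarrow\ \text{round }s\text{ is ineffective}. \tag{7}$$

#### iii) The interface

**Proposition 14.** If (R0) holds and (R1)–(R3) hold for all $s,t$, there is a universal interface within $\mathcal E$.

*Proof.* *Stage* $t$ begins after $m(t-1)$ has been read, or after $\xi$ has been read if $t=0$. It ends after $m(t)$ has been read. Let $t_0\in\mathbb N\cup\{\infty\}$ be the first $t$ with $\sigma(t)\ge1$. In the stages before $t_0$, the interface uses $\Sigma_c^0$.

*Construction.* If $t_0<\infty$, extend the record at the start of stage $t_0$ to a trajectory $\hat w$ controlled by $\Sigma^0_c$. By (R0), there are $\xi_a\in\mathbb X_{a0}$, $\hat w_a\in\mathfrak B_a(\xi_a)$ and $e\in\mathcal E$ with $\hat y=\hat y_a+e$. Present $\xi_a$ to the abstract controller, and keep $\xi_a$ and $e$ fixed.

From now on the interface maintains a *plan*. This is a pair

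$$(\hat w_a,\hat w)\in\mathfrak B_a(\xi_a)\times\mathfrak B(\xi),\qquad \hat y=\hat y_a+e,$$

that is compatible with both current records. Stage $t\ge t_0$ consists of three steps.

1. For $s=\sigma(t-1),\dots,\sigma(t)-1$ in turn, present the planned value $\hat m_a(s)$ and receive $v_a(s)$. The answer is feasible, so $(0,v_a(s)-\hat v_a(s))\in\Gamma_a(s)$. Since $s\ge\sigma(t-1)$, statement $\alpha(s,t-1)$ holds. Lemma 11 provides a joint trajectory whose abstract decision at time $s$ is $v_a(s)-\hat v_a(s)$, and which vanishes on all previously recorded entries of both records. Add it to the plan.
2. If $t\ge1$, apply the planned decision $\hat v(t-1)$.
3. Read $m(t)$. The difference $m(t)-\hat m(t)$ is the first component of an element of $\Gamma_c(t)$. By (6) and Lemma 11(3), some joint trajectory has this measurement at time $t$, with $h=0$ on $[0,t)$ and $h_a=0$ on $[0,\sigma(t))$. Add it to the plan.

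Each step preserves the defining properties of the plan. In particular, all presented measurements and applied decisions are feasible. By (5), each stage has finitely many rounds. Fixing all choices as functions of the records therefore defines an interface. The resulting controller may be defined in any feasible way on records that it never produces.

*Correctness.* Fix $\Sigma_{c_a}$ and a resulting controlled concrete trajectory with output $y$.

Suppose first that $t_0<\infty$, and let $t\ge t_0$. The outputs compatible with the abstract record after stage $t$ form a coset $\mathcal K$ of $\mathcal P^a_{\sigma(t)}$. For each $t'\ge t$, the plan after stage $t'$ satisfies $\hat y_a\in\mathcal K$ and $y-\hat y\in\mathcal Q_{t'}$. By Lemma 2(3) and (6),

$$y-e\in\bigcap_{t'\ge t}(\mathcal K+\mathcal Q_{t'})=\mathcal K+\mathcal P_\infty=\mathcal K.$$

So every abstract record produced by the interface is compatible with a trajectory whose output is $y-e$. If $t_0=\infty$, (R0) directly supplies $\xi_a$ and $e$ with this property for the record consisting of $\xi_a$ alone.

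If $\sigma$ is bounded, only finitely many rounds are played, and by (7) all later rounds are ineffective. We then prolong the abstract record as follows. At round $s$, append the measurement of a compatible trajectory with output $y-e$, followed by the answer of $\Sigma_{c_a}$. Since $\mathcal Q^a_s=\mathcal P^a_{s+1}$, that answer does not change the coset of compatible outputs. Hence $y-e$ remains compatible.

In all cases we obtain an infinite abstract record that obeys $\Sigma_{c_a}$, each finite part of which is compatible with a trajectory of output $y-e$. By Lemma 2(1), one such trajectory is compatible with the whole record. Thus $y-e\in\Pi_{\mathbb Y}(\mathfrak B_{\Sigma_a\times\Sigma_{c_a}})$. ∎

#### Control refinement for descriptor systems

Combining the three steps solves Problem 1.

**Theorem 15.** Let $\Sigma_a$ and $\Sigma$ be DS as in Section 2.1 with the same output space, and let $\mathcal E$ be a tolerance. The following are equivalent.

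- **(a)** Every $\Sigma_{c_a}\in\mathfrak C(\Sigma_a)$ has a refinement within $\mathcal E$.
- **(b)** (R0) holds, and every functional assignable in $\Sigma_a$ is assignable in $\Sigma$.
- **(c)** (R0) holds, and (R1)–(R3) hold for $0\le s,t\le2(n+n_a)+1$.
- **(d)** There is a universal interface within $\mathcal E$.

*Proof.* Proposition 13 gives (a)⇒(b), and Proposition 8 gives (b)⇒(c). Theorem 12 and Proposition 14 give (c)⇒(d). The implication (d)⇒(a) holds by definition. ∎

In particular, no tolerance can compensate for a failure of (R1)–(R3). When these conditions hold, the achievable tolerances are exactly those that satisfy (R0).

For exact refinement with a subspace of abstract initial states, (R0) also becomes a finite test, and the plan can be stored in finite memory.

**Theorem 16.** Let $\mathcal E=\{0\}$, and let $\mathbb X_{a0}$ be a subspace.

1. Statement (a) of Theorem 15 is decidable in polynomial time, given rational system matrices and rational bases of $\mathbb X_h$, $\mathbb X_{ah}$, $\mathbb X_{a0}$ and $\operatorname{span}\mathbb X_0$.
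2. If (a) holds, there is a linear universal interface of state dimension at most $\nu+(3\nu+2)(\nu+p+p_a)$ that is time-invariant from stage $2\nu+2$ on. For $t\ge2\nu+1$, its schedule is either constant, or $\sigma(t)=t+\delta$ with a fixed $\delta\in[-\nu,\nu+1]$.

*Proof.* (1) The set $\mathcal S=\Pi_{\mathbb Y}(\mathfrak B_{\Sigma_a})$ is now a closed subspace. We claim that (R0) is equivalent to

$$
\Pi_{\mathbb Y}\mathfrak B(\xi)\cap\mathcal S\ne\emptyset\ \ (\xi\in\mathbb X_0),\qquad
\mathcal P_t\subseteq\mathcal S+\mathcal Q_t\ \ (t\ge0),\qquad
\mathcal P_\infty\subseteq\mathcal S. \tag{8}
$$

The first condition is clearly necessary. If the second or third fails, some $\varphi\perp\mathcal S$ has type (M) or (H) in $\Sigma$. By Lemma 7, this contradicts (R0).

For the converse, call the joint system with initial subspace $(\mathbb X_{a0}+\mathbb X_{ah})\times\mathbb X_h$ the *enlarged* joint system. As in Lemma 11(3), the second condition in (8) says that its germ space of $h$ at time $t$ has the same projection onto $m$ as $\Gamma_c(t)$.

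By the first condition, we can start from a plan in $\mathfrak B_{\Sigma_a}\times\mathfrak B(\xi)$ with equal outputs. Run steps 2 and 3 of the interface with no abstract record, taking the corrections from the enlarged joint system. Every resulting output lies in $\bigcap_t(\mathcal S+\mathcal Q_t)=\mathcal S+\mathcal P_\infty=\mathcal S$. This constructs $\Sigma_c^0$ and proves the claim.

The vectors $\xi$ that satisfy the first condition in (8) form a subspace. It is therefore enough to test a basis of $\operatorname{span}\mathbb X_0$, which by Lemma 9 requires only joint runs of $\nu$ steps. The second condition need only be tested for $t\le\nu$, by Lemma 10(1). The third is tested like $\mathcal P_\infty\subseteq\mathcal P_0^a$ in Theorem 12, using the enlarged joint system. Theorems 12 and 15 now give (1).

(2) We first determine the schedule. By Lemmas 10(2) and 11, $\alpha(s,t)$ does not depend on $t$ for $t\ge s+\nu+1$. By (7), it fails in this range exactly when round $s$ is effective. Theorem 12 leaves two cases.

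- If no round $s\ge\nu$ is effective, then $\sigma(t)\le\nu$, and $\sigma$ is constant for $t\ge2\nu+1$.
- If all rounds $s\ge\nu$ are effective, then $\sigma(t)\ge t-\nu\ge\nu+1$ for $t\ge2\nu+1$. Since $\alpha(s+1,t+1)$ is equivalent to $\alpha(s,t)$ for $s,t\ge\nu$, it follows that $\sigma(t+1)=\sigma(t)+1$. Together with (5), this gives the range of $\delta$.

In both cases, either $t_0\le2\nu+1$ or $t_0=\infty$.

Before stage $t_0$, use the controller $\Sigma_c^0$ from part (1). At stage $t_0$, keep its current plan, and obtain $\xi_a$ linearly from $\hat x_a(0)\in\mathbb X_{a0}+\mathbb X_{ah}$. This is a plan as required in the proof of Proposition 14.

Since $e=0$, all plans and corrections solve the joint equations, and we represent them in the form (3). Choose the first plan linearly in $\xi$, with $d\equiv0$. Choose each correction linearly in the discrepancy that it removes. A germ at $(s,t)$ depends only on the initial state and on $d$ over $[0,\max(s,t)]$, so the driving variable of the correction may be set to zero afterwards. By (5), the plan in stage $t$ then has $d=0$ after time $t+\nu$.

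Now let $t\ge2\nu+2$. If $\sigma(t)=t+\delta$, stage $t$ has the single round $s=t-1+\delta\ge t-1-\nu$. It uses the germ spaces $\Gamma(s,t-1)$ and $\Gamma(s,t)$. By Lemma 10(1), both corrections can be chosen as time shifts of fixed linear functions of the discrepancies, at rest until $t-2\nu-1$.

If $\sigma$ is constant, only step 3 makes a correction. This correction can again be chosen as a time shift of a fixed linear function, at rest until $t-\nu$. Here we use Lemma 10(2) if $\sigma\ge1$, and Lemma 10(1) for the enlarged joint system if $\sigma=0$.

Put $r_t=\max(0,t-2\nu-1)$. Stage $t$ neither reads nor changes the plan before time $r_t$. It therefore suffices to store the joint state at time $r_t$ and the at most $3\nu+2$ values of $d$ on $[r_t,t+\nu]$. All operations on this memory are linear, and they are the same in every stage $t\ge2\nu+2$. ∎

We now return to the setting of Chen et al. (2017). Let $\mathcal V_a$ be the consistent subspace of $\Sigma_a$. Call $\mathcal R\subseteq\mathcal V_a\times\mathbb X$ a *simulation relation* from $\Sigma_a$ to $\Sigma$ if every $(x_a,x)\in\mathcal R$ satisfies two conditions:

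- $C_ax_a=Cx$;
- every abstract transition from $x_a$ to some $x_a^+\in\mathcal V_a$ is matched by a concrete transition from $x$ to some $x^+$ with $(x_a^+,x^+)\in\mathcal R$.

If $[E_a\ \ {-B_a}]$ has full row rank, then $\mathcal V_a=\mathbb X_a$, and this is their definition.

**Corollary 17.** Let both systems be in full interconnection. Every well-posed abstract controller has an exact refinement if and only if there is a simulation relation $\mathcal R$ from $\Sigma_a$ to $\Sigma$ such that each $x_0\in\mathbb X_0$ is related to some $x_{a0}\in\mathbb X_{a0}$.

*Proof.* In full interconnection, both systems have $\mathcal P_t=\mathcal Q_t$ and $\mathcal P_\infty=\{0\}$. So (R2) and (R3) always hold. If (R1) holds for all $s$, induction gives $\mathcal P_0^a\subseteq\bigcap_s(\mathcal P_s^a+\mathcal P_0)=\mathcal P_0$. Conversely, $\mathcal P_0^a\subseteq\mathcal P_0$ implies (R1).

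Write $\mathcal Y(x)=\Pi_{\mathbb Y}\mathfrak B(x)$, which is a coset of $\mathcal P_0$ when $x$ is consistent. Condition (R0) says that each $\mathcal Y(x_0)$ meets some $\mathcal Y_a(x_{a0})$. By Theorem 15, exact refinability is therefore equivalent to

$$\forall x_0\in\mathbb X_0\ \ \exists x_{a0}\in\mathbb X_{a0}:\quad\mathcal Y_a(x_{a0})\subseteq\mathcal Y(x_0). \tag{9}$$

A simulation relation as in the statement gives (9) by matching trajectories step by step.

Conversely, assume (9), so that $\mathcal P_0^a\subseteq\mathcal P_0$. Define

$$\mathcal R=\{(x_a,x):\mathcal Y_a(x_a)\cap\mathcal Y(x)\neq\emptyset\}.$$

This relation covers $\mathbb X_0$ as required. Related states have equal outputs and satisfy $\mathcal Y_a(x_a)\subseteq\mathcal Y(x)$. Extend an abstract transition from $x_a$ into $\mathcal V_a$ to an infinite trajectory, and choose a concrete trajectory from $x$ with the same output. Their tails show that the successor states are related. ∎

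The next two examples show that, with disturbances and partial measurements, alternating simulation is not necessary and ordinary simulation is not sufficient.

**Example 2.** Let $\Sigma^q$ consist of two shift registers of length $q$, with

$$y_1(t+q)=u_1(t),\qquad y_2(t+q)=u_2(t).$$

The disturbance is $u_1$, the decision is $v=u_2$, the whole state is measured, and $\mathbb X_h=\{0\}$. Initially, the first register is arbitrary and the second is zero. A controller thus makes $y_2(s+q)$ an arbitrary function of $y_1(0),\dots,y_1(s+q-1)$.

Take $\Sigma_a=\Sigma^q$ with $q\ge2$, and $\Sigma=\Sigma^1$. Every abstract controller has an exact refinement. Set $v(t)=0$ for $t<q-1$. After reading $y_1(s+q-1)$, play round $s$ and set $v(s+q-1)=v_a(s)$.

However, no alternating simulation with equal outputs relates any pair of states. The abstract state fixes the next value of $y_1$, whereas the concrete disturbance can choose it freely.

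The delay cannot be avoided. Suppose that an interface presents $m_a(s)$ before reading $y_1(s+q-1)$. The presented record contains a value for that sample, and the disturbance can choose a different one. Change the abstract controller only in its round-$s$ answer to the record that corresponds to the true samples. The interface receives the same answers as before, so it produces the same $y_2(s+q)$. Exact refinement of the two controllers requires different values, so the interface is not universal. A delay of $q-1=\nu/2-2$ steps is therefore needed, and the bound on $|\delta|$ in Theorem 16 has the correct order.

**Example 3.** Take $\Sigma_a=\Sigma^1$. Obtain $\Sigma$ from $\Sigma^1$ by adding a delay state, initially zero, and measuring only $m(t)=y_1(t-1)$. The two systems have the same $(v,y)$-behaviour and simulate each other as transition systems.

The functional $\varphi(y)=y_2(2)-y_1(1)$ is assignable in $\Sigma_a$, by $v_a(1)=y_1(1)+\lambda$. It is not assignable in $\Sigma$, where $v(1)$ is chosen before $y_1(1)$ is known. By Theorem 15, there is no tolerance within which all abstract controllers can be refined.

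## 4. Conclusion

We have characterised when all controllers of one linear discrete-time descriptor system can be refined to another, allowing for disturbances and partial measurements. The criterion consists of one control problem, which accounts for the initial sets and the tolerance, and a finite rank test on the dynamics. Whenever each controller can be refined separately, one interface refines them all.

The results concern output behaviours and, like the theorem of Chen et al. (2017), make no assertion about internal stability. They also rely on inputs and disturbances being unbounded, so they do not replace approximate refinement results that restrict the size of the abstract input. Characterising refinement under such bounds, or with internal stability, is left for future work.

## References

Alur, R., Henzinger, T.A., Kupferman, O., and Vardi, M.Y. (1998). Alternating refinement relations. *CONCUR'98*, LNCS 1466, 163–178.

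Blass, A. (1992). A game semantics for linear logic. *Annals of Pure and Applied Logic*, 56, 183–220.

Calbert, J., Girard, A., and Jungers, R.M. (2024). Characterizing simulation relations through control architectures in abstraction-based control. arXiv:2410.06083.

Chen, F. (2017). Control refinement for DAE systems: a behavioral approach via simulation relations. arXiv:1703.04822.

Chen, F., Haesaert, S., Abate, A., and Weiland, S. (2017). Control refinement for discrete-time descriptor systems: a behavioural approach via simulation relations. *IFAC-PapersOnLine*, 50(1), 15822–15827. arXiv:1704.01672.

Girard, A. and Pappas, G.J. (2009). Hierarchical control system design using approximate simulation. *Automatica*, 45(2), 566–571.

Haesaert, S., Chen, F., Abate, A., and Weiland, S. (2021). Formal control synthesis via simulation relations and behavioral theory for discrete-time descriptor systems. *IEEE Transactions on Automatic Control*, 66(3), 1024–1039.

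Keisler, H.J. and Walkoe, W. (1973). The diversity of quantifier prefixes. *Journal of Symbolic Logic*, 38(1), 79–85.

Khaled, M., Zhang, K., and Zamani, M. (2020). A framework for output-feedback symbolic control. arXiv:2011.14848.

Lefschetz, S. (1942). *Algebraic Topology*. American Mathematical Society.

Majumdar, R., Ozay, N., and Schmuck, A.-K. (2020). On abstraction-based controller design with output feedback. arXiv:2002.02687.

Megawati, N.Y. and van der Schaft, A.J. (2018). Bisimulation equivalence of differential-algebraic systems. *International Journal of Control*, 91(1), 45–56.

Reissig, G., Weber, A., and Rungger, M. (2017). Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Transactions on Automatic Control*, 62(4), 1781–1796.

Stamouli, C., Tsiamis, A., and Pappas, G.J. (2026). Layered control of partially observed stochastic systems. arXiv:2604.11956.

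Tabuada, P. (2009). *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer.

Trentelman, H.L., Stoorvogel, A.A., and Hautus, M. (2001). *Control Theory for Linear Systems*. Springer.

van der Schaft, A.J. (2003). Achievable behavior of general systems. *Systems & Control Letters*, 49(2), 141–149.

van der Schaft, A.J. (2004). Equivalence of dynamical systems by bisimulation. *IEEE Transactions on Automatic Control*, 49(12), 2160–2172.

Willems, J.C. and Trentelman, H.L. (2002). Synthesis of dissipative systems using quadratic differential forms: Part I. *IEEE Transactions on Automatic Control*, 47(1), 53–69.
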